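\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\g}{\mathfrak g}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\Pin}{\mathrm{Pin}}
\newcommand{\Sim}{\mathrm{Sim}}

\title{A short proof of exactness for vector alignment\\ in matrix Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown element of a matrix Lie group can be estimated from input and output vectors by projecting the logarithm of the least squares matrix onto the Lie algebra. Sha proved that, once a suitable reflection is factored out, this method recovers every element of twenty-two families of groups, provided that the data are noiseless and the inputs span the space. We give a shorter proof of the whole theorem. We show first that the logarithm lies in the Lie algebra, after which the reflection belongs to the group automatically. For the groups preserving a form, this follows from the symmetry of one scalar function, a logarithm with two cuts. For $SL(n,\C)$ and $SU(n)$, the reflection is read off from a shortest vector in a translated lattice, which also shows that the method keeps the spectrum at an angle of at least $\pi/n$ from the branch cut. The spin and pin groups reduce to the orthogonal groups as in Sha's proof. No earlier theorem on structured logarithms or sign functions is assumed.
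\end{abstract}

\section{Introduction}
An optical system acts on the height and slope of a paraxial ray by a matrix in $SL(2,\R)$, which can be measured by sending a few rays through it. For an inverting telescope this matrix may be $\diag(-2,-\frac12)$, which has no real logarithm. A fit which works in the Lie algebra and exponentiates its answer will never return it, however accurate the measurements are. The remedy is to remove the factor $-I$, fit $\diag(2,\frac12)$, and put the factor back.

Sha \cite{sha} developed this remedy into the \textbf{branch-cut aware method}, which computes a reflection $r$ from the spectrum of the least squares matrix and removes it before taking the logarithm. The main theorem of that paper \cite[Theorem 2.3]{sha} says that the method is exact on noiseless data with spanning inputs, for every element of the groups listed in \S\ref{sec:method}. Its proof begins by placing $r$ in the group. This takes an analysis of spectral projectors, a separate theorem on reflections, and parity counts of eigenvalues. The fact that the logarithm of a group element satisfies the form condition is then quoted from the literature.

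We argue in the opposite order. If $g$ is in the group and $A=\log(rg)$ is in the Lie algebra, then $r=e^Ag^{-1}$ is in the group, so only $A$ needs attention (\S\ref{sec:problem}). Two short lemmas control it. First, for a group preserving a form, $A$ is the value at $g$ of a scalar function which changes sign under $z\mapsto1/z$ (\S\ref{sec:forms}). Second, for the complex special groups, a shortest vector supplies a choice of eigenvalues which makes $A$ traceless (\S\ref{sec:special}). The full statement is Theorem~\ref{thm:main}, and \S\ref{sec:discussion} compares the argument with earlier work.

\section{The method and its exactness}
\label{sec:method}
The groups and the textbook facts which we use are set out in Appendix~\ref{app:background}. All proofs are in Appendix~\ref{app:proofs}. An involution means a matrix whose square is $I$, the symbol $\log$ always denotes the principal logarithm, and $\arg$ takes values in $(-\pi,\pi]$.

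\subsection{Problem statement and algorithm}
\label{sec:problem}
Let $G$ be a matrix Lie group with Lie algebra $\g$. We are given $X$ of full row rank and $Y=gX$ for an unknown $g\in G$. The method of \cite{sha} computes $g_0=YX^+$, builds an involution $r=r^{-1}$ from $g_0$, and returns
\begin{equation}
\hat g=r\exp\big(\proj_{\g}\log(rg_0)\big),
\label{eq:method}
\end{equation}
where $\proj_\g$ is the orthogonal projection onto $\g$. Since $XX^+=I$, we have $g_0=g$. Suppose we know that
\begin{equation}
rg\text{ has no eigenvalue in }(-\infty,0]\qquad\text{and}\qquad A=\log(rg)\in\g.
\label{eq:goal}
\end{equation}
The projection then fixes $A$, and
\begin{equation}
rg=e^A\in G,\qquad r=e^Ag^{-1}\in G,\qquad \hat g=re^A=g.
\label{eq:free}
\end{equation}
It is therefore enough to verify Eq.~\eqref{eq:goal}. The next subsections give the factor which \cite{sha} prescribes for each group.

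\subsection{Groups preserving a form, linear groups and affine groups}
\label{sec:forms}
Let $N$ be the sum of the generalized eigenspaces of $g$ for the eigenvalues with $\operatorname{Re}\lambda<0$. There are three cases, and $r=I$ when there is nothing to reflect.

The \emph{form groups} are $O(n)$, $SO(n)$, $O(p,q)$, $SO(p,q)$, $Sp(2n,\R)$, $U(n)$, $U(p,q)$, $O(n,\C)$, $SO(n,\C)$ and $Sp(2n,\C)$. Their elements satisfy $g^\star Mg=M$, where $\star$ is the transpose or the conjugate transpose. With a basis of $N$ as the columns of $Q$,
\begin{equation}
r=I-2Q(Q^\star MQ)^{-1}Q^\star M.
\label{eq:rform}
\end{equation}
The invertibility of $Q^\star MQ$ is part of what we prove.

The \emph{linear groups} are $GL(n,\R)$, $SL(n,\R)$ and $GL(n,\C)$. Take a Schur form $g=ZTZ^\dagger$ in which the eigenvalues to be negated, here those with $\operatorname{Re}\lambda<0$, come first. With $Q$ the corresponding columns of $Z$,
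\begin{equation}
r=I-2QQ^\dagger=Z\diag(-I,I)Z^\dagger.
\label{eq:rschur}
\end{equation}

The \emph{affine groups} are $E(n)$, $SE(n)$, $E(p,q)$, $SE(p,q)$ and $\Sim(n)$. Here $r=\diag(r_R,1)$, where $r_R$ is given by Eq.~\eqref{eq:rform} for the linear block of $g$.

All three cases will use the following function. Fix an angle $0<\beta\le\pi$, remove the origin and the rays $|\arg z|=\beta$ from the plane, and on the remaining open set put
\begin{equation}
\varepsilon(z)=\begin{cases}1,&|\arg z|<\beta,\\-1,&|\arg z|>\beta,\end{cases}
\qquad\qquad \ell(z)=\log\big(\varepsilon(z)z\big).
\label{eq:ell}
\end{equation}
The product $\varepsilon(z)z$ is never negative, since $z$ is not negative in the first case and not positive in the second. As $\varepsilon$ is locally constant, both functions are holomorphic. For $\beta=\pi$ the cuts merge, $\varepsilon=1$, and $\ell$ is the principal logarithm.

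\begin{lemma}[The logarithm with two cuts]\label{lem:cuts}
Let $g$ be invertible, with no eigenvalue on the rays $|\arg z|=\beta$, and put $\sigma=\varepsilon(g)$ and $A=\ell(g)$. Then $\sigma^2=I$, the matrix $\sigma g$ has no eigenvalue in $(-\infty,0]$, and $A=\log(\sigma g)$. If $g$ is real, so is $A$. If $g^\star Mg=M$ with $M$ invertible, then $A^\star M+MA=0$.
\end{lemma}

\subsection{The complex special groups}
\label{sec:special}
Let $G$ be $SL(n,\C)$ or $SU(n)$. List the eigenvalues $\lambda_j$ of $g$ with multiplicity, and let $\theta_j=\arg\lambda_j$, so that $\sum_j\theta_j=2\pi k$ with $k\in\Z$. Negating the eigenvalues in a set $S$ of indices with $\theta_j\ne0$ changes the arguments to
\begin{equation}
\psi^S_j=\theta_j-\pi\sign\theta_j\quad(j\in S),\qquad\qquad \psi^S_j=\theta_j\quad(j\notin S).
\label{eq:psi}
\end{equation}
Call such a set \emph{balanced} if $\sum_{j\in S}\sign\theta_j=2k$, that is, if $\sum_j\psi_j^S=0$. Call it \emph{admissible} if it is balanced and contains every $j$ with $\theta_j=\pi$. The second requirement says exactly that $\psi^S\in(-\pi,\pi)^n$.

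The reflection is Eq.~\eqref{eq:rschur} with the eigenvalues in $S$ first. The method takes a balanced set of least cost, where the cost is
\begin{equation}
\sum_{j\in S}\pi(\pi-2|\theta_j|)=\|\psi^S\|^2-\|\theta\|^2.
\label{eq:cost}
\end{equation}
The search in \cite{sha} is confined to sets which take the arguments of each sign in order of decreasing modulus. This does not change the minimum, because each term of the cost decreases with $|\theta_j|$.

\begin{lemma}[Shortest arguments]\label{lem:short}
An admissible set exists. Every balanced set $S$ of least cost is admissible, and satisfies $|\psi_j^S|\le\pi-\pi/n$ for all $j$.
\end{lemma}

\subsection{The spin groups}
\label{sec:spin}
Let $G$ be $\Spin(n)$ or $\Pin(n)$, with $d\times d$ generators $\gamma_a$, grading $\alpha$ and covering map $\rho$ as in Appendix~\ref{app:background}, and write $\tilde v=\sum_av_a\gamma_a$ for $v\in\R^n$. The method forms the matrix $(R_0)_{ab}=\frac1d\tr\big(\gamma_a\alpha(g_0)\gamma_bg_0^{-1}\big)$. It then computes the reflection $r_R$ of Eq.~\eqref{eq:rform} for $R_0$, and $A=\proj_{\mathfrak{so}(n)}\log(r_RR_0)$. With $u_1,\dots,u_m$ a real orthonormal basis of the subspace negated by $r_R$, it sets
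\begin{equation}
\tilde r=\tilde u_1\cdots\tilde u_m,\qquad B=\tfrac14\sum_{a,b}A_{ab}\gamma_a\gamma_b,\qquad h=\tilde re^B,\qquad \zeta=\sign\operatorname{Re}\tr\big((hX)^\dagger Y\big),
\label{eq:lift}
\end{equation}
and returns
\begin{equation}
\hat g=\zeta\tilde r\exp\big(B+\proj_\g\log(\zeta h^{-1}g_0)\big).
\label{eq:spinout}
\end{equation}

We can now state Sha's theorem, with the choice of $S$ included in part (b).

\begin{theorem}[Exactness on the whole group]\label{thm:main}
Suppose that $g\in G$, that $X$ has full row rank, and that $Y=gX$.

(a) For each of the eighteen families of \S\ref{sec:forms}, the reflection $r$ is well defined and lies in $G$. The matrix $r^{-1}g$ lies in $G$ and has no negative eigenvalue, its logarithm lies in $\g$, and Eq.~\eqref{eq:method} gives $\hat g=g$.

(b) For $SL(n,\C)$ and $SU(n)$, admissible sets exist, and the method chooses one. For every admissible set, $r\in SU(n)$ and the conclusions of (a) hold.

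(c) For $\Spin(n)$ and $\Pin(n)$, we have $R_0=\rho(g)=r_Re^A$ and $g=\zeta\tilde re^B$ with $\zeta=\pm1$, and Eq.~\eqref{eq:spinout} gives $\hat g=g$.

Hence the method is onto each of these groups, and every element is an involution in $G$ times the exponential of an element of $\g$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}
The theorem and the algorithm are due to Sha \cite{sha}, whose proof is the only other one we know. Three things become simpler here.

First, Eq.~\eqref{eq:free} removes the membership arguments for $r$. The groups $SO(n)$, $SO(p,q)$ and $SO(n,\C)$ share their Lie algebras with the full orthogonal groups, so they need no treatment of their own, and neither of the two parity counts in the proof of part (a) in \cite{sha} is required.

Second, the single computation in Eq.~\eqref{eq:chain} replaces both the calculation of the adjoint of the spectral projector and the quoted theorem on logarithms. The reflection theorem \cite[Theorem 2.2]{sha} is not used, because Eq.~\eqref{eq:gram} gives nondegeneracy and the formula for $r$ together.

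Third, the three cases in the construction of $S$ become one minimization. This also proves that the set chosen by the algorithm is admissible, and gives the margin $\pi/n$. Part (c) was already short, and there we follow \cite{sha}.

The ingredients have clear precedents. Mackey, Mackey and Tisseur \cite{mmt} showed that the sign decomposition of an automorphism of a scalar product has its factors in the group. Our $\sigma$ is the matrix sign function whenever no eigenvalue is purely imaginary. Passing an adjoint through a matrix function, as in Eq.~\eqref{eq:chain}, is the technique of Higham, Mackey, Mackey and Tisseur \cite{hmmt}. For the principal logarithm the conclusion is well known \cite{dieci}, and the same computation appears for $U(p,q)$ in \cite[\S B.2.3]{symm}. Splitting an involution off a real matrix to obtain a real logarithm goes back to Floquet theory, in particular to Yakubovich; see \cite{mps}. Lemma~\ref{lem:short} is a closest point problem for the root lattice $A_{n-1}$ \cite{cs}, and Pertici and Dolcetti \cite[Lemma 2.6]{pd} use the same exchange of two coordinates, with steps of $2\pi$, to find shortest logarithms in $SU(n)$. Our contribution is to combine these ideas in an order which makes most of the case analysis unnecessary.

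\section{Conclusion}
On noiseless data with spanning inputs, exactness of the branch-cut aware method rests on the identity $\ell(1/z)=-\ell(z)$, on a shortest vector, and on the double cover of the orthogonal group. Since $\ell(g)$ does not depend on $M$, the factorization $g=\sigma e^{\ell(g)}$ also stays within any intersection of groups $G_M$. This includes the usual complex realizations of the quaternionic groups $Sp(p,q)$ and $SO^*(2n)$. We have not considered noisy data, or the groups $SU(p,q)$ with $p,q\ge1$, which are outside Sha's theorem as well.

\appendix
\section{Background}
\label{app:background}
\subsection{Matrix groups and their Lie algebras}
We use $\exp(\g)\subset G$ and $\det e^A=e^{\tr A}$ \cite{hall}. For an invertible $M$ over $\R$ or $\C$, the group $G_M=\{g:g^\star Mg=M\}$ has the Lie algebra
\[
\g_M=\{A:A^\star M+MA=0\},
\]
with entries in the same field. The form groups arise from $M=I$, $\diag(I_p,-I_q)$ and $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The orthogonal groups have determinants $\pm1$, so their special subgroups are open and have the same Lie algebra $\g_M$. The Lie algebras of $SL(n,\R)$, $SL(n,\C)$ and $SU(n)$ are the traceless real, complex and skew Hermitian matrices.

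An affine group and its Lie algebra consist of the real matrices
\[
\begin{bmatrix}cR&t\\0&1\end{bmatrix}\quad(R\in H)\qquad\text{and}\qquad\begin{bmatrix}bI+L&v\\0&0\end{bmatrix}\quad(L\in\mathfrak h),
\]
where the columns $t$ and $v$ are arbitrary. For $E(n)$, $SE(n)$, $E(p,q)$ and $SE(p,q)$, the group $H$ is $O(n)$, $SO(n)$, $O(p,q)$ and $SO(p,q)$ respectively, with $c=1$ and $b=0$. For $\Sim(n)$ it is $SO(n)$, with any $c>0$ and $b\in\R$.

\subsection{Functions of a matrix}
Let $f$ be holomorphic near the spectrum of an $n\times n$ matrix $g$. Then $f(g)$ is the value at $g$ of any polynomial which matches $f$ and its first $n-1$ derivatives at each eigenvalue. We use the following rules \cite[Chapter 1]{higham}.
\begin{itemize}
\item Evaluation at $g$ respects sums, products and compositions of functions. The eigenvalues of $f(g)$ are the numbers $f(\lambda)$. If $f$ is constant near $\lambda$, then $f(g)$ is multiplication by that constant on the generalized eigenspace of $\lambda$.
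\item $f(VgV^{-1})=Vf(g)V^{-1}$ and $f(g^T)=f(g)^T$. If $f(\bar z)=\overline{f(z)}$, then $f(\bar g)=\overline{f(g)}$.
\item If $g$ is block triangular, so is $f(g)$, and $f$ acts separately on the diagonal blocks.
\end{itemize}

\subsection{The double cover}
Let $\gamma_1,\dots,\gamma_n$ be Hermitian $d\times d$ matrices with $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}I$, so that $\tr(\gamma_a\gamma_b)=d\,\delta_{ab}$. The products of matrices $\tilde u$ with $\|u\|=1$ form $\Pin(n)$, and the products of even length form $\Spin(n)$. For $\Pin(n)$, the representation is chosen to admit an involution $\Gamma$ which anticommutes with every $\gamma_a$, and $\alpha(g)=\Gamma g\Gamma$. For $\Spin(n)$, $\alpha(g)=g$. In both groups $\alpha$ multiplies a product of length $m$ by $(-1)^m$. The equation
\begin{equation}
\alpha(g)\,\tilde v\,g^{-1}=\widetilde{\rho(g)v}
\label{eq:cover}
\end{equation}
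defines a homomorphism $\rho$ from $\Pin(n)$ to $O(n)$, or from $\Spin(n)$ to $SO(n)$, with kernel $\{\pm I\}$. The Lie algebra of both groups is the real span of the $\gamma_a\gamma_b$ with $a<b$ \cite[Chapter I]{lm}. For $n\ge2$, $\Spin(n)$ is compact and connected, so its exponential map is onto \cite[Chapter 11]{hall}. This last fact is needed only for the closing sentence of Theorem~\ref{thm:main}.

\section{Proofs for Section~\ref{sec:method}}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
The first three claims hold for the scalar functions of Eq.~\eqref{eq:ell}, and hence at $g$. Conjugation and inversion preserve $|\arg z|$, so they preserve $\varepsilon$, and
\[
\ell(\bar z)=\overline{\ell(z)},\qquad \ell(1/z)=-\ell(z).
\]
The first identity shows that $A$ is real when $g$ is, and that $\ell(g)^\star=\ell(g^\star)$ for either meaning of $\star$. If $g^\star Mg=M$, the second gives
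\begin{equation}
A^\star=\ell(g^\star)=\ell(Mg^{-1}M^{-1})=M\ell(g^{-1})M^{-1}=-MAM^{-1}.
\label{eq:chain}
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
The closed discrete set $\Lambda=\{\psi\in\theta+\pi\Z^n:\sum_j\psi_j=0\}$ contains $\theta-(2\pi k,0,\dots,0)$, so it has a shortest vector. Let $\psi$ be any such vector. Then $\psi_i-\psi_j\le\pi$ for all $i,j$, since otherwise moving $\pi$ from $\psi_i$ to $\psi_j$ would shorten it. Hence
\[
|\psi_i|=\frac1n\Big|\sum_{j\ne i}(\psi_i-\psi_j)\Big|\le\pi-\frac\pi n.
\]
The only possible points of $\theta_j+\pi\Z$ in $(-\pi,\pi)$ are $\theta_j$ and $\theta_j-\pi\sign\theta_j$. So $\psi=\psi^S$ for $S=\{j:\psi_j\ne\theta_j\}$, and this set is admissible. Every balanced set gives a vector of $\Lambda$, so by Eq.~\eqref{eq:cost} those of least cost give shortest vectors, to which the same bound applies.
\end{proof}

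\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Eq.~\eqref{eq:free}, it suffices to verify Eq.~\eqref{eq:goal}.

\emph{Form groups.} Choose $\beta>\pi/2$ smaller than $\pi$ and than $|\arg\lambda|$ for every eigenvalue with $\operatorname{Re}\lambda<0$. Then $\sigma=\varepsilon(g)$ is $-I$ on $N$ and $I$ on the other generalized eigenspaces. Lemma~\ref{lem:cuts} gives Eq.~\eqref{eq:goal} with $\sigma$ in place of $r$, so $\sigma\in G$ by Eq.~\eqref{eq:free}. It remains to see that $\sigma=r$. Since $I-\sigma$ has range $N$, we can write $\sigma=I-2QK$. From $M\sigma=\sigma^\star M$ and $\sigma Q=-Q$ we get $Q^\star M\sigma=-Q^\star M$, that is,
\begin{equation}
(Q^\star MQ)K=Q^\star M.
\label{eq:gram}
\end{equation}
The right side has full row rank, so $Q^\star MQ$ is invertible, and solving for $K$ gives Eq.~\eqref{eq:rform}.

\emph{Linear groups.} By Eq.~\eqref{eq:rschur}, $rg=Z\diag(-I,I)TZ^\dagger$ has the eigenvalues of $g$ with the selected ones negated. None is zero or negative, so $A=\log(rg)$ exists, which settles $GL(n,\C)$. If $g$ is real, then $N$ is stable under conjugation, so its orthogonal projector $QQ^\dagger$ is real, and $A$ is real by Lemma~\ref{lem:cuts} with $\beta=\pi$. If also $\det g=1$, then $e^{\tr A}=\det r=\pm1$, and the real number $\tr A$ must vanish.

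\emph{Affine groups.} The blocks $cR$ and $R$ have the same subspace $N$, and hence the same $r_R$. The real matrix $rg$ is block triangular with diagonal blocks $c\,r_RR$ and $1$, so by the case of $H$ it has no eigenvalue in $(-\infty,0]$. Its logarithm is real and block triangular, with diagonal blocks $(\log c)I+\log(r_RR)$ and $0$. It lies in $\g$ because $\log(r_RR)\in\mathfrak h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemma~\ref{lem:short} gives the first sentence. Let $S$ be any admissible set. As for the linear groups, $rg$ has the eigenvalues $|\lambda_j|e^{i\psi_j^S}$. Since $|\psi^S_j|<\pi$, the logarithm $A=\log(rg)$ exists, and
\[
\tr A=\log|\det g|+i\sum_j\psi_j^S=0.
\]
If $g$ is unitary, so is $rg$, and $A^\dagger=-A$ by Lemma~\ref{lem:cuts} with $\beta=\pi$. This proves Eq.~\eqref{eq:goal}. By Eq.~\eqref{eq:free} the unitary matrix $r$ lies in $G$, and hence in $SU(n)$.
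\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Taking traces in Eq.~\eqref{eq:cover} gives $R_0=\rho(g)$, and part (a) gives $R_0=r_Re^A$. For $\Spin(n)$ it also gives $r_R\in SO(n)$, so $m$ is even. Thus $\tilde r\in G$ in both cases. For a unit vector $u$, the Clifford relations give
\[
-\tilde u\tilde v\tilde u^{-1}=\tilde v-2(u^Tv)\tilde u,\qquad\qquad B\tilde v-\tilde vB=\widetilde{Av}.
\]
Applying the first identity $m$ times yields $\rho(\tilde r)=\prod_j(I-2u_ju_j^T)=r_R$, and exponentiating the second yields $\rho(e^B)=e^A$. So $\rho(h)=\rho(g)$, and $g=\pm h$. The sign is $\zeta$, because $\tr((hX)^\dagger Y)=\pm\|hX\|_F^2\ne0$. Then $\zeta h^{-1}g_0=I$, and Eq.~\eqref{eq:spinout} returns $\zeta h=g$.
\end{proof}

The closing sentence of the theorem is Eq.~\eqref{eq:free} in cases (a) and (b). In case (c), the factorization $g=\zeta\tilde re^B$ uses a lift of an involution, which need not itself square to $I$. To obtain an involution in $G$, note that for $n\ge2$ every element is $e^C$ or $\gamma_1e^C$ with $C\in\g$, and that for $n=1$ every element squares to $I$.

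\section{Worked examples}
Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $E=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. The matrix $g=\diag(-I-E,\,J)$ is symplectic for $M=\diag(J,J)$. It has a Jordan block at $-1$ and the eigenvalues $\pm i$, so neither its principal logarithm nor its sign function is defined. With $\beta=3\pi/4$, Lemma~\ref{lem:cuts} gives $\sigma=\diag(-I,I)$ and $A=\diag(E,\frac\pi2J)\in\g_M$, and indeed $g=\sigma e^A$.

For $g=e^{2\pi i/3}I\in SU(3)$, the set $\Lambda$ contains $\frac\pi3(-4,2,2)$. Moving $\pi$ from the second coordinate to the first gives the shortest vector $\frac\pi3(-1,-1,2)$. Thus $S=\{1,2\}$, $r=\diag(-1,-1,1)$ and $A=\frac{\pi i}3\diag(-1,-1,2)$, and the bound of Lemma~\ref{lem:short} is attained.

\end{document}
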